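# Projection Pursuit Density Ratio Estimation Can Converge to the Wrong Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit *density ratio estimation* (DRE) builds a ratio as a product of ridge functions, fitted one at a time by least squares. Existing theory compares the estimator with its $K$-step population counterpart, and takes for granted that the latter approaches the true ratio. We show that it need not. The true ratio can be a product of two smooth ridge functions, arbitrarily close to 1, while the exact recursion converges to zero on a set of positive probability. With three factors, this set can carry 99% of both distributions. We then characterize convergence for every square-integrable ratio: it holds if and only if the fitted ratios have mean tending to 1 under the reference distribution. Consequently, one intercept per step makes the method converge for every such ratio. For products of Lipschitz ridge functions, the repaired method has squared approximation error $O(1/K)$. A sample version with a data-driven $K$ has squared error $O(\sqrt{d\log n/n})$.

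## 1. Introduction

The ratio $r^*=p/q$ of two densities is needed in covariate shift adaptation, causal inference and mutual information estimation (Sugiyama et al., 2012). It is usually estimated directly, because the ratio may be simple even when the densities are complicated.

Linear sieve methods such as uLSIF (Kanamori et al., 2009) deteriorate quickly with the dimension. To avoid this, Wang et al. (2025) proposed projection pursuit DRE (ppDRE). Starting from $r_0\equiv1$, it sets $r_k(x)=r_{k-1}(x)f_k(a_k^\top x)$, choosing the direction $a_k$ and the univariate factor $f_k$ by least squares. Their theorem bounds $\hat r_K-r_K$ for fixed $K$. They treat the convergence $r_K\to r^*$ as known, with a reference to Diaconis and Shahshahani (1984). That work concerns sums of ridge functions and does not cover this recursion. It has therefore remained open whether ppDRE estimates the density ratio.

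We settle this question with three results.

1. **The recursion can fail under correct specification** (Theorem 4.1). In every dimension $d\ge2$, it can converge to a wrong limit although $r^*$ is a product of two smooth positive ridge functions and every step is solved globally.
2. **Every failure is a loss of mass** (Theorem 4.4). Every weak limit lies below $r^*$, and $r_K\to r^*$ if and only if $\mathbb E_q r_K\to1$.
3. **An intercept repairs the method** (Theorems 4.5 and 4.6). The update $r_k=r_{k-1}f_k(a_k^\top x)+c_k$ converges for every $r^*\in L^2(q)$. We obtain approximation and estimation rates for $r^*$ itself, with exponents independent of $d$.

Section 2 reviews earlier work, and Section 3 defines the recursion. Section 4 presents the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Related Work

**Additive Projection Pursuit.** Jones (1987) proved that greedy projection pursuit regression always converges in $L^2$. Theorem 4.1 shows that the multiplicative analogue is false. For DRE, Wang, Huang and Zhang (2026) study an additive expansion with global refitting. They obtain squared-error rates with exponent above $1/2$, and tending to $1/2$ as the effective dimension grows, under conditions on the realized greedy path. Their analysis does not address the multiplicative recursion. Our rate proofs use the averaging argument of Maurey, Jones (1992) and Barron (1993). The penalized choice of $K$ follows Barron et al. (2008).

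**Projection Pursuit Density Estimation.** Friedman et al. (1984) fit products of ridge functions under Kullback–Leibler loss, and Huber (1985) proved weak convergence of the fitted laws. That loss is convex in $\log r$, and is infinite if $r$ vanishes on a set of positive $p$-probability. The squared loss has neither property. In our example even weak convergence to $p$ fails.

**Alternating Algorithms.** Along two fixed directions, ppDRE is alternating least squares for weighted rank-one approximation. The infimum in such problems need not be attained (Gillis and Glineur, 2011). Paths of alternating horizontal and vertical segments, which we use, are a classical tool for sums of univariate functions (Diliberto and Straus, 1951). Our task is to make a search over *all* directions follow such a path forever, although two other directions represent the target exactly.

## 3. Density Ratio Estimation by Projection Pursuit

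Let $p,q$ be probability densities on $\mathbb R^d$ with $p=r^*q$ and $r^*\in L^2(q)$. Write $\|\cdot\|_q$ for the $L^2(q)$ norm and $D(r)=\|r-r^*\|_q^2$. A *ridge function* is a function $x\mapsto f(a^\top x)$. The population ppDRE recursion is

$$
r_0\equiv1,\qquad (a_k,f_k)\in\arg\min_{\|a\|=1,\ f}D\big(r_{k-1}f(a^\top\cdot)\big),\qquad r_k=r_{k-1}f_k(a_k^\top\cdot).\tag{1}
$$

We identify $a$ with $-a$. For a current fit $r$, put

$$
m=rp,\qquad \nu=r^2q.
$$

We use the same letter for a density and its measure. Let $m_a,\nu_a$ be the densities of their images under $x\mapsto a^\top x$. Up to a constant, $D(rf(a^\top\cdot))=\int(f^2\nu_a-2fm_a)$. The best factor in direction $a$ and the resulting decrease of $D$, called the *gain*, are therefore

$$
f_a=\frac{m_a}{\nu_a},\qquad G(a)=\int\frac{(m_a-\nu_a)^2}{\nu_a}.\tag{2}
$$

Where $\nu_a=0$, we take the factor to be 1 and the integrand to be 0.

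If $r^*>0$, put $\mu=r^{*2}q$ and $u=r/r^*$. Then $m=u\mu$, $\nu=u^2\mu$ and $D(r)=\int(u-1)^2\mu$. Thus the recursion is determined by $\mu$ and $u_0$. Multiplying either by a positive constant changes neither the selected directions nor $u_k$ for $k\ge1$.

## 4. The Limit of Projection Pursuit DRE

### 4.1 Convergence to a Wrong Limit

**Theorem 4.1.** *Let $d\ge2$, $\eta\in(0,1)$ and $N\in\mathbb N$. There are bounded, compactly supported densities $p,q$ and a set $Z$ with $p(Z)>0$ for which every step of (1) has a unique optimal direction and*

$$
r_K\longrightarrow r^*\,\mathbf 1_{Z^c}\qquad q\text{-a.e. and in }L^2(q).
$$

*In particular, $D(r_K)\ge\mathbb E_q[r^{*2}\mathbf 1_Z]>0$ for every $K$. The example can be chosen to have either of the following properties.*

*(a) The ratio is a product of two $C^\infty$ ridge functions, whose profiles are within $\eta$ of 1 in $C^N(\mathbb R)$. All fitted factors take values in $[1-\eta,1+\eta]$.*

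*(b) The ratio is a product of three $C^\infty$ ridge functions, each bounded and bounded away from zero, and $p(Z),q(Z)\ge1-\eta$.*

The proof is in Appendix A. The support contains an infinite chain of rectangles, on which $\log r^*$ alternates between two values. Fitting this chain along the coordinate axes forces the factors to grow exponentially along it. One light horizontal strip crosses all the growing vertical factors, and least squares responds by sending the factor of that strip to zero. A heavy region that is already fitted exactly makes every other direction less profitable at every step.

The density $q$ in this example is irregular. Smooth densities can reproduce the failure for any prescribed number of steps.

**Corollary 4.2.** *Take the example in Theorem 4.1(b), and a closed ball containing its support. There is a $K_0$ with the following property. For every $K_1$, there are densities $p',q'$ supported on the ball, and $C^\infty$ and strictly positive on it, such that:*

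- *$p'/q'$ is $r^*$ times a constant in $[1-\eta,1+\eta]$;*
- *for every run of (1) on $(p',q')$ and every $K_0\le K\le K_1$, the set $\{r_K\le\eta\,p'/q'\}$ has probability at least $1-2\eta$ under both $p'$ and $q'$.*

The proof is in Appendix B. Hence no approximation bound that depends only on $K$, $d$ and the regularity of $r^*$ can tend to zero, even for smooth positive densities in the plane.

**Remark 4.3** (Scope). Clipping the factors does not help, by part (a). Nor does refitting earlier factors along their own directions finitely often between steps: in the example, each refit either does nothing or performs the next step of (1). A rotation places both selected directions inside the hemisphere used by Wang et al. (2025).

Theorem 4.1 does not contradict their bound on $\hat r_K-r_K$, and we do not claim that the example satisfies the regularity assumptions of that bound. It shows that any estimator consistent for $r_K$ is inconsistent for $r^*$ in this example, whatever $K$ is chosen.

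### 4.2 An Exact Criterion for Convergence

Minimizers in (1) need not exist in general, so we allow approximate steps. Fix $\gamma\in(0,1]$. Call a sequence in $L^2(q)$ with $r_0\equiv1$ *greedy* if

$$
D(r_{k-1})-D(r_k)\ \ge\ \gamma\sup_{a,\ f\ge0}\Big\{D(r_{k-1})-D\big(r_{k-1}f(a^\top\cdot)\big)\Big\}\qquad(k\ge1).\tag{3}
$$

**Theorem 4.4.** *Let $r^*\in L^2(q)$ and let $(r_k)$ be greedy. Every weak cluster point $\bar r$ in $L^2(q)$ satisfies*

$$
0\le\bar r\le r^*,\qquad \lim_kD(r_k)=\mathbb E_q[r^*(r^*-\bar r)].
$$

*Consequently, $D(r_k)\to0$ if and only if $\mathbb E_qr_k\to1$. If $r^*\le B$, then $\lim_kD(r_k)\le B\liminf_k(1-\mathbb E_qr_k)$.*

*Proof.* The sequence $D(r_k)$ is nonincreasing. Hence $(r_k)$ is bounded in $L^2(q)$, and $\delta_k:=D(r_k)-D(r_{k+1})\to0$. Let $g$ be a ridge function with $|g|\le1$, and let $\lambda\in(0,1]$. Using the factors $1\pm\lambda g$ in (3) gives

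$$
2\lambda\,\big|\mathbb E_q[(r^*-r_k)r_kg]\big|\le\delta_k/\gamma+\lambda^2\|r_k\|_q^2 .
$$

Divide by $\lambda$, let $k\to\infty$, and then let $\lambda\to0$. By linearity,

$$
\mathbb E_q[(r^*-r_k)r_kv]\to0\qquad\text{for every trigonometric polynomial }v.\tag{4}
$$

Suppose that $r_k\to\bar r$ weakly along a subsequence. For $v\ge0$, weak lower semicontinuity and (4) give, along that subsequence,

$$
\mathbb E_q[\bar r^2v]\le\liminf\mathbb E_q[r_k^2v]=\mathbb E_q[r^*\bar rv].
$$

Every indicator is a $q$-a.e. limit of trigonometric polynomials with values in $[0,1]$. To see this, approximate it by a continuous function of compact support, periodize with a large period, and take Fejér means. Dominated convergence now yields $\bar r^2\le r^*\bar r$, that is, $0\le\bar r\le r^*$.

Next, $D(r_k)=\mathbb E_q[r^*(r^*-r_k)]-\mathbb E_q[r_k(r^*-r_k)]$, so (4) with $v=1$ gives the formula for the limit. If $\mathbb E_qr_k\to1$, then $r^*-\bar r$ is nonnegative with mean zero, and so $\lim D(r_k)=0$. The converse follows from the Cauchy–Schwarz inequality. For the last claim, take $\bar r$ along a subsequence that attains the lower limit. ∎

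The quantity $\mathbb E_qr_k$ can be estimated from the reference sample alone. Dividing $r_k$ by it is not a cure, since the limit in Theorem 4.1 would still vanish on $Z$.

### 4.3 Projection Pursuit with an Intercept

Consider the update

$$
r_k(x)=r_{k-1}(x)f_k(a_k^\top x)+c_k .\tag{5}
$$

Call a sequence *greedy with intercept* if (3) holds with the supremum taken over all functions $r_{k-1}f(a^\top\cdot)+c$ with $f\ge0$ and $c\ge0$. For a fixed direction and a linear sieve, fitting (5) is still a linear least-squares problem. It adds one column of ones to the design matrix of Wang et al. (2025).

**Theorem 4.5.** *Let $(r_k)$ be greedy with intercept.*

*(a) For every $r^*\in L^2(q)$, we have $D(r_K)\to0$.*

*(b) Suppose that $r^*\le B$ and $1/r^*=\sum_i\beta_ig_i$ $q$-a.e., where the $g_i$ are ridge functions with $|g_i|\le1$ and $\sum_i|\beta_i|\le V$. Then*

$$
D(r_K)\le\frac{9B^3V^2}{\gamma K}.
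$$

*Proof.* (a) The choice $f=1$, $c=\lambda$ gives $2\lambda(1-\mathbb E_qr_k)\le\delta_k/\gamma+\lambda^2$. Hence $\liminf\mathbb E_qr_k\ge1$. Theorem 4.4 applies, so every weak cluster point equals $r^*$ and $D(r_k)\to0$.

(b) Write $1/r^*=V\,\mathbb E_g[g]$ for a random ridge function $g$ with $|g|\le1$. Since $\mathbb E_qr^*=1$, we have $B,V\ge1$ and $D(r_0)\le\|r^*\|_q^2\le B$. Thus $r=r_k$ satisfies $\|r\|_q\le2\sqrt B$.

For $0\le\lambda\le1/V$, the function $r+\lambda(1-Vrg)=r(1-\lambda Vg)+\lambda$ is an admissible update. Its direction has mean $1-r/r^*$, and

$$
\mathbb E_q\Big[(r^*-r)\Big(1-\frac r{r^*}\Big)\Big]=\mathbb E_q\Big[\frac{(r^*-r)^2}{r^*}\Big]\ge\frac{D(r)}B .\tag{6}
$$

Also $\|1-Vrg\|_q^2\le9BV^2$. The decrease of $D$, averaged over $g$, is therefore at least $2\lambda D(r)/B-9\lambda^2BV^2$. Taking $\lambda=D(r)/(9B^2V^2)$ gives

$$
D(r_{k+1})\le D(r_k)-\frac{\gamma D(r_k)^2}{9B^3V^2}.
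$$

So $1/D(r_k)$ increases by at least $\gamma/(9B^3V^2)$ at each step. ∎

Lemma C.1 shows that (b) covers products of positive Lipschitz ridge functions on a ball, with constants independent of $d$ and $q$. This includes the examples of Section 4.1.

### 4.4 Estimation Procedure

Inequality (6) does not depend on how $r$ was obtained, so errors from earlier steps are not amplified. This allows $K$ to grow with the sample size.

Let $\mathbb P_n,\mathbb Q_n$ be the empirical measures of i.i.d. samples from $p,q$, of sizes $n_p,n_q$. Put $n=n_p\wedge n_q\ge2$ and $\hat{\mathcal L}(r)=\mathbb Q_nr^2-2\mathbb P_nr$. Let $\mathcal G=-\mathcal G$ be a finite set of ridge functions bounded by 1. Let $\mathcal U$ be a deterministic finite set of pairs $(f,c)$, with $f$ a ridge function and $c\in\mathbb R$, that contains

$$
\big\{(1-\lambda g,\ \lambda'):\ g\in\mathcal G,\ \ \lambda,\lambda'\in\{0,1/n,\dots,1\}\big\}.\tag{7}
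$$

It may also contain any discretized sieve. Write $\operatorname{clip}(y)=\min\{\max(y,0),2B\}$.

> **Algorithm 1** (ppDRE with an intercept)
>
> 1. Set $\hat r_0\equiv1$.
> 2. For $k=1,\dots,n$, let $\hat r_k$ minimize $\hat{\mathcal L}$ over $\{\operatorname{clip}(\hat r_{k-1}f+c):(f,c)\in\mathcal U\}$.
> 3. Return $\hat r_{\hat K}$, where $\hat K$ minimizes $\hat{\mathcal L}(\hat r_K)+C_0K\log|\mathcal U|/n$ over $1\le K\le n$.

**Theorem 4.6.** *Suppose that $1/B\le r^*\le B$. There are constants $C_0,C$, depending only on $B$, with the following property. For any integer $V\ge1$, any $v\in V\operatorname{conv}(\mathcal G)$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
D(\hat r_{\hat K})\le C\min_{1\le K\le n}\Big\{\|v-1/r^*\|_q^2+\frac{V^2}K+V\,\frac{K\log|\mathcal U|+\log(2/\delta)}n\Big\}.
$$

For a concrete choice, take a $1/n$-net of $\{\omega:\|\omega\|\le n\}$ with at most $(3n^2)^d$ points. Let $\mathcal G$ consist of $\pm\cos(\omega^\top x)$ and $\pm\sin(\omega^\top x)$ for $\omega$ in the net, and let $\mathcal U$ be the set (7).

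**Corollary 4.7.** *Let $q$ be any density on the unit ball. Suppose that $r^*(x)=\prod_{i=1}^{K^*}g_i(a_i^\top x)$, where $\|a_i\|=1$ and each $g_i:[-1,1]\to[1/M,M]$ is $M$-Lipschitz. With the above choice and $B=M^{K^*}$, with probability at least $1-1/n$,*

$$
D(\hat r_{\hat K})\le C(M,K^*)\sqrt{d\log n/n}.
$$

The proofs are in Appendix C. The constant is exponential in $K^*$. As in ppDRE, the search over directions is nonconvex, and we make no claim about its running time.

## 5. Conclusion

The population ppDRE recursion can miss almost all of both distributions even when its model is correct. It fails precisely when it loses mass. One intercept per step prevents this and gives rates for the true ratio with dimension-free exponents. Two questions remain open. One is whether the original recursion can fail forever for a fixed smooth positive $q$ on a ball. The other is whether the dependence on the number of true factors can be made polynomial for bounded ratios.

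## References

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39:930–945, 1993.

Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. Approximation and learning by greedy algorithms. *Ann. Statist.*, 36:64–94, 2008.

Diaconis, P. and Shahshahani, M. On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.*, 5:175–191, 1984.

Diliberto, S. P. and Straus, E. G. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, 1:195–210, 1951.

Friedman, J. H., Stuetzle, W., and Schroeder, A. Projection pursuit density estimation. *J. Amer. Statist. Assoc.*, 79:599–608, 1984.

Gillis, N. and Glineur, F. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32:1149–1165, 2011.

Huber, P. J. Projection pursuit. *Ann. Statist.*, 13:435–475, 1985.

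Jones, L. K. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15:880–882, 1987.

Jones, L. K. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613, 1992.

Kanamori, T., Hido, S., and Sugiyama, M. A least-squares approach to direct importance estimation. *J. Mach. Learn. Res.*, 10:1391–1445, 2009.

Sugiyama, M., Suzuki, T., and Kanamori, T. *Density Ratio Estimation in Machine Learning*. Cambridge University Press, 2012.

Wang, M., Huang, W., Gong, M., and Zhang, Z. Projection pursuit density ratio estimation. In *ICML*, 2025. arXiv:2506.00866.

Wang, M., Huang, W., and Zhang, Z. Augmented projection pursuit for debiased high-dimensional causal inference. arXiv:2612.36245, 2026.

## Appendix A. Proof of Theorem 4.1

### A.1 Notations and Construction

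We take $d=2$ until Section A.5. Four parameters are chosen in order: a small $\varepsilon\le1/32$, then $\alpha$, then a small $\kappa>0$, and finally a large $\Lambda$. We set $\alpha=c_*\varepsilon/24$, where $c_*\in(0,1]$ is the absolute constant of Lemma A.3, and $\theta=e^{-\alpha}$.

The letters $c,C$ denote positive absolute constants. The letter $A$ denotes a constant that depends only on $\varepsilon$ and $\alpha$. All three may change from line to line.

**The ratio.** Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 0 on $[-5/4,5/4]$ and 1 outside $(-7/4,7/4)$. Put

$$
R(x)=\exp\{\varepsilon\chi(x_1+x_2)\}\,\exp\{-\varepsilon\chi(x_1-x_2)\}.
$$

Then $R=e^\varepsilon$ near $\pm(1,1)$ and $R=e^{-\varepsilon}$ near $\pm(1,-1)$. Also $R=1$ on the open set

$$
U=\{|x_1|+|x_2|<5/4\}\cup\{\,\big||x_1|-|x_2|\big|>7/4\}.
$$

Every line through one of the six points $(\pm1,\pm1)$, $(\pm1,0)$ meets $U$. Indeed, a line of slope other than $\pm1$ enters the second set, and a line of slope $\pm1$ contains one of $(0,0),(\pm1,0),(\pm2,0)$. By compactness there are absolute constants $L\ge20$, $c_0\in(0,1]$ and $\rho_0\in(0,1/10]$ with the following property: every line passing within $\rho_0$ of one of the six points meets $U\cap[-L,L]^2$ in length at least $4c_0$.

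**Strips.** Put $\ell=\min(\rho_0,c_0)/10$. For $j\ge0$, choose an interval $I_j$ of length $\ell(j+1)^{-2}$, lying within $5\ell$ of $(-1)^{\lfloor j/2\rfloor}$, so that the concentric triples $3I_j$ are disjoint. Let $I_*=[-\ell/4,\ell/4]$.

*Strip $j$* is the row $\mathbb R\times I_j$ for even $j$, and the column $I_j\times\mathbb R$ for odd $j$. There is one further row, $\mathbb R\times I_*$. The widths of all rows and columns add up to less than $3\ell$.

**Cells and wall.** For $j\ge1$, let $E_j$ be the intersection of strips $j-1$ and $j$. For odd $j$, let $Z_j=I_j\times I_*$, and put $Z=\bigcup Z_j$. For even $j$, let $Z_j=\emptyset$. These rectangles are the *cells*. We have $\log R=(-1)^{j+1}\varepsilon$ on $E_j$, and $R=1$ on $Z$. The *wall* $W$ is $U\cap[-L,L]^2$ with all rows and columns removed.

**The measure.** Let $\varphi(y)=e^{2y}-e^y$ and $\varphi_j(y)=(-1)^j\varphi((-1)^jy)$. Then $\varphi_j(y)$ has the sign of $y$, and $1/2\le\varphi_j'\le2$ on $[-1/8,1/8]$. Let $\mu$ have density $\Lambda$ on $W$, be uniform on each cell, and vanish elsewhere, with

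$$
\mu(E_j)=\mu_j:=\frac{\varepsilon\theta^j}{\varphi_j(\varepsilon)}\in[\theta^j/2,\,2\theta^j],\qquad \mu(Z_j)=b_j:=\kappa e^{-3\varepsilon j/2}\quad(j\text{ odd}).
$$

The density of $\mu$ is bounded. Take $q\propto\mu/R^2$ and $p\propto\mu/R$, so that $r^*=R/\mathbb E_qR$. By Section 3, we may run the recursion with the measure $\mu$ and with $u_0=1/R$.

**The alternating sequence.** Define $u_k$ by applying the optimal factor (2), as a function of $x_2$ at odd steps and of $x_1$ at even steps. A step multiplies each row, or each column, $S$ by $m(S)/\nu(S)$ and leaves the wall unchanged. Hence $u_k=1$ on $W$, and $u_k$ is constant on each cell.

Write the accumulated factor as $\exp\{(-1)^{j+1}z_j\}$ on strip $j$, and as $w$ on $\mathbb R\times I_*$. A superscript $k$ indicates the step when needed. Put

$$
y_j=\varepsilon-z_j+z_{j-1},\qquad T_j=\mu_j\varphi_j(y_j)\quad(j\ge1),\qquad T_0=0 .
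$$

Then $\log u=(-1)^jy_j$ on $E_j$, and $u=we^{z_j}$ on $Z_j$. With $F=\nu-m$,

$$
F(E_j)=(-1)^jT_j,\qquad F(\text{strip }j)=(-1)^j(T_j-T_{j+1})+F(Z_j).\tag{8}
$$

Define

$$
\|T\|^2=\sum_{j\ge0}\theta^{-j}T_j^2,\qquad \tau=\sup_j\theta^{-j}\{m(Z_j)+\nu(Z_j)\},\qquad \Phi=\sum_{j\ge1}(j+1)^2\{|F(E_j)|+|F(Z_j)|\}.
$$

If all $|y_j|\le1/8$, then, with absolute implied constants,

$$
m(E_j)\asymp\nu(E_j)\asymp\theta^j,\qquad |T_j|\asymp\theta^j|y_j|,\qquad \sum_j\int_{E_j}(u-1)^2\mu\asymp\|T\|^2.\tag{9}
$$

The shifted sequence $(T_{j+1})_{j\ge0}$ has norm $\sqrt\theta\,\|T\|$. The triangle inequality therefore gives

$$
\|(T_j-T_{j+1})_{j\ge0}\|\ge(1-\sqrt\theta)\|T\|\ge c\alpha\|T\|.\tag{10}
$$

Finally, $G_{\rm row}$ and $G_{\rm col}$ denote the gains of the two axis updates. They are the sums of $F(S)^2/\nu(S)$ over the rows and over the columns. Their maximum is $G_{\max}$.

### A.2 Outline of the Proof

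We show that the alternating sequence is the greedy sequence, and then identify its limit. Two estimates are needed, both proved in Section A.6.

By Lemma A.2, for every direction $a$ other than the axes there is a $\lambda\in(0,1]$ such that

$$
G(a)\le(1-\lambda)G_{\max}+\lambda\,C\Phi^2/\Lambda .\tag{11}
$$

By Lemma A.4, for small $\kappa$ and all $j,k$,

$$
|y_j^k|\le4\varepsilon,\qquad z_j^k\le4\varepsilon\alpha k+\varepsilon,\qquad |z_0^k|\le A,\qquad \tau^k\le A\kappa e^{-4\alpha^2k}.\tag{12}
$$

The alternating sequence does not depend on $\Lambda$. The main task is therefore to bound $\Phi^2/G_{\max}$ uniformly in $k$.

### A.3 Proof of Part (a)

**The chain has not yet been fitted.** By (12),

$$
\sum_{j=1}^Jy_j^k=\varepsilon J-z_J^k+z_0^k\ge\varepsilon J-4\varepsilon\alpha k-A .
$$

For $J=\lceil8\alpha k+2A/\varepsilon\rceil$, the right side is at least $\varepsilon J/2$. So $y_j^k\ge\varepsilon/2$ for some $j\le J$. By (9) and (12),

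$$
\|T^k\|\ge c\varepsilon\theta^{J/2}\ge A^{-1}e^{-4\alpha^2k},\qquad\text{and hence}\qquad\tau^k\le A\kappa\|T^k\|.\tag{13}
$$

**Only the axes can be optimal.** For small $\kappa$ we have $\nu(\text{strip }j)\le C\theta^j$. By (8), (10) and (13), after decreasing $\kappa$ if necessary,

$$
\sqrt{G_{\rm row}+G_{\rm col}}\ \ge\ c\alpha\|T^k\|-A\tau^k\ \ge\ A^{-1}\|T^k\|>0.\tag{14}
$$

The Cauchy–Schwarz inequality gives $\Phi\le A\|T^k\|+A\tau^k\le A\|T^k\|$. Thus $\Phi^2\le AG_{\max}$ at every step. Choose $\Lambda$ so large that $C\Phi^2/\Lambda\le G_{\max}/2$ in (11) for all $k$. Every direction other than the axes then has gain strictly below $G_{\max}$.

**The axes alternate.** At $k=0$ we have $T_j=\varepsilon\theta^j$ for $j\ge1$, and $F(Z_j)=0$. Strip 0 gives $G_{\rm row}\ge c\varepsilon^2$, whereas

$$
G_{\rm col}\le C\varepsilon^2(1-\theta)^2\sum_j\theta^j\le C\alpha\varepsilon^2.
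$$

For small $\varepsilon$, the first step is therefore the row step. Afterwards the axis just used has gain zero, while $G_{\max}>0$. So the alternating sequence is the unique solution of (1).

**The limit.** The gains are summable, so (14) gives $\|T^k\|\to0$. By (9), $u_k\to1$ on $\bigcup E_j$, pointwise and in $L^2(\mu)$. On $Z$ we have $\int_Zu_k^2\mu\le A\tau^k\to0$, and $u_k$ is constant on each cell. On $W$ we have $u_k=1$. This proves the stated convergence.

**The factors.** A step changes $z_j$ by at most $8\varepsilon$, because its neighbors stay fixed and $|y_i|\le4\varepsilon$ throughout. We have $m(Z)=\nu(Z)$ initially and after each row step, so the next factor on $\mathbb R\times I_*$ lies in $[e^{-24\varepsilon},e^{24\varepsilon}]$. Finally, $\mathbb E_qR\in[e^{-\varepsilon},e^\varepsilon]$. Taking $\varepsilon$ small in terms of $\eta$ and $N$ proves (a) for $d=2$.

### A.4 Proof of Part (b)

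Keep the same $\mu$. Let $\tilde I=[-\ell/4-\zeta,\ \ell/4+\zeta]$ with $0<\zeta\le\ell/4$. Let $h:\mathbb R\to[1/M,1]$ be smooth, equal to $1/M$ on $I_*$ and to 1 outside $\tilde I$. Replace $R$ by $R'=h(x_2)R$. The initial state becomes $u_0'=u_0/h(x_2)$, and a row step takes it to the same $u_1$ as before. It suffices to show that the row step is still the unique first step.

Let $\mu^\circ$ be $\mu$ with the strip $\mathbb R\times\tilde I$ deleted. In any direction, the least loss attainable from $(\mu,u_0')$ is at least that attainable from $(\mu^\circ,u_0)$. Equality holds for the row step, since $u_0'=1/h(x_2)$ $\mu$-a.e. on the deleted strip.

Lemmas A.1 and A.2 apply to $(\mu^\circ,u_0)$ with the same constants, with $\mathbb R\times\tilde I$ regarded as an empty row. The values of $G_{\rm row}$ and $\Phi$ are unchanged, and $G_{\rm col}\le C\alpha\varepsilon^2$ still holds. So the row step is uniquely optimal for $(\mu^\circ,u_0)$, and hence for $(\mu,u_0')$.

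For $i=1,2$, the measure $\mu/(R')^i$ gives $Z$ mass $M^i\mu(Z)$. It gives $Z^c$ mass at most $e^{2\varepsilon}\mu(\mathbb R^2)+4L\Lambda\zeta M^i$. Taking $\zeta$ small and $M$ large makes both $p(Z)$ and $q(Z)$ at least $1-\eta$.

### A.5 Higher Dimensions

Write $x=(x',x'')$ with $x'\in\mathbb R^2$, and multiply $p$ and $q$ by the uniform density on $[0,1]^{d-2}$. Suppose inductively that $u$ depends only on $x'$. Then $x'$ and $x''$ are independent under the normalized measure $\nu$. By (2),

$$
G(a)=\int\big(\mathbb E_\nu[1/u\mid a^\top x]-1\big)^2\,\nu .
$$

For $a=(a',a'')$ with $a'\ne0$, Jensen's inequality bounds $G(a)$ by the planar gain in direction $a'$. It remains to consider $a''\ne0$ with $a'$ a multiple, possibly zero, of the optimal axis.

In that case $\mathbb E_\nu[1/u\mid a^\top x]=\mathbb E_\nu[f\mid a^\top x]$, where $f$ is the optimal planar factor. Equality with the optimal gain would require $f$ to be a function of $a^\top x$. But $f$ takes different constant values on some row or column and on the wall adjacent to it. Since $a''^\top x''$ has a density that is positive on an interval, the images of these two sets under $a^\top x$ have laws that are not mutually singular. So the inequality is strict, and the recursion is the planar one. ∎

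### A.6 Technical Lemmas

The first two lemmas concern lines $x_2=t+sx_1$ with $|s|\le1$. They also hold with the two coordinates, and rows and columns, interchanged. Call a line *confined* if it stays in a single row for all $|x_1|\le2$.

**Lemma A.1.** *If a line meets a cell and is not confined, then $\{x_1:(x_1,t+sx_1)\in W\}$ has measure at least $c_0$.*

*Proof.* Suppose first that $|s|\ge1/2$. The line lies in $U\cap[-L,L]^2$ for a set of $x_1$ of measure at least $2c_0$. The rows and columns remove at most $6\ell\le c_0$ of this.

Now let $|s|<1/2$. Then $s\ne0$ and $|t|\le2$. For $8\le|x_1|\le L$, the line lies in $U\cap[-L,L]^2$ and outside the columns. Since $L-18\ge c_0$, it suffices to show that the line avoids all rows on a subset of $[-L,L]$ of measure at least $L-2$. Let $J=[t-L|s|,\,t+L|s|]$.

If $J\subset3I$ for some row interval $I$, the line meets no other row over $[-L,L]$. It lies in this row on an interval of $x_1$ that meets $(-2,2)$ but does not contain $[-2,2]$. That interval misses $[2,L]$ or $[-L,-2]$.

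Otherwise, for each row interval $I$ that meets $J$, the interval $J$ contains an outer third of $3I$. These thirds are disjoint and avoid all rows. So at least half of $J$ avoids the rows, which corresponds to a set of $x_1$ of measure at least $L$. ∎

**Lemma A.2.** *Suppose that $u=1$ on $W$, that $u$ is a positive constant on each cell, and that $\nu$ is finite. For $0<|s|\le1$, the gain of the projection $x_2-sx_1$ is at most*

$$
(1-\lambda)G_{\rm row}+\lambda\,C\Phi^2/\Lambda,\qquad\lambda=\min(1,4|s|/\ell).
$$

*Proof.* The gain is $\int(m_s-\nu_s)^2/\nu_s\,dt$, where $\nu_s(t)=\int\nu(x_1,t+sx_1)\,dx_1$ and $m_s$ is defined likewise. Lines that meet no cell contribute zero.

Consider a row $S$ of width $\ell_S\le\ell$. A line confined to $S$ crosses every cell of $S$ completely and meets no other cell. The wall adds equal amounts to $m_s$ and $\nu_s$. The integrand is therefore at most $F(S)^2/(\ell_S\nu(S))$. The corresponding $t$ have measure $(\ell_S-4|s|)_+\le(1-\lambda)\ell_S$. Hence confined lines contribute at most $(1-\lambda)G_{\rm row}$.

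Let $\mathcal N$ be the set of remaining $t$. On $\mathcal N$, Lemma A.1 gives $\nu_s\ge c_0\Lambda$. For a cell $Q$, let $\ell_Q$ be the width of its row, and let $\pi_Q$ be the density of $x_2-sx_1$ when $x$ is uniform on $Q$. Then

$$
\nu_s-m_s=\sum_QF(Q)\pi_Q,\qquad\pi_Q\le1/\ell_Q .
$$

A point of $\mathcal N$ at which $\pi_Q>0$ lies within $2|s|$ of an endpoint of the row interval of $Q$. Consequently,

$$
\int_{\mathcal N}\pi_Q^2\le\min(\ell_Q,8|s|)/\ell_Q^2\le2\lambda\ell/\ell_Q^2 .
$$

By Minkowski's inequality,

$$
\int_{\mathcal N}(m_s-\nu_s)^2\le2\lambda\ell\Big(\sum_Q|F(Q)|/\ell_Q\Big)^2\le C\lambda\Phi^2.
$$

Dividing by $c_0\Lambda$ completes the proof. ∎

Next consider the *free chain*, in which the cells $Z_j$ are omitted. By (8), a free update of strip $j$ makes $T_j=T_{j+1}$. For $j=0$, it sets $z_0=z_1-\varepsilon$. For $j\ge1$, it preserves

$$
\sigma=y_j+y_{j+1}=2\varepsilon+z_{j-1}-z_{j+1}
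$$

and replaces $y_j$ by the solution $y=\psi_j(\sigma)$ of

$$
\mu_j\varphi_j(y)=\mu_{j+1}\varphi_{j+1}(\sigma-y).
$$

The numbers $y$ and $\sigma-y$ have the same sign, so both lie between 0 and $\sigma$. For $|\sigma|\le1/8$, monotonicity of the $\varphi_j$ shows that $\psi_j(\sigma)$ and $\sigma-\psi_j(\sigma)$ are both nondecreasing. The function $\psi_j$ depends only on the parity of $j$.

The new value of $z_j$ is $z_{j-1}+\varepsilon-\psi_j(\sigma)$. This gives a comparison property:

**(P)** For two states with $|\sigma|\le1/8$, the difference of the freely updated values of $z_j$ is a convex combination of the differences at the neighbors of $j$.

**Lemma A.3.** *Let $\bar z^k,\bar y^k$ describe the alternating sequence of the free chain. There is an absolute $c_*\in(0,1]$ such that, for all $\varepsilon\le1/32$ and $\alpha\in(0,1]$:*

1. *$\bar y_j^k\ge0$ and $\bar y_j^k+\bar y_{j+1}^k\le2\varepsilon$;*
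2. *$\bar z_j^k\le4\varepsilon\alpha k$;*
3. *$|\bar z_0^k|\le A$ and $\bar z_j^k\le\varepsilon j+A$; moreover, $\bar z_j^k\ge\varepsilon j-A$ whenever $j\le c_*\alpha k+2$.*

*Proof.* 1. We show by induction that all $\bar y_j\ge0$, and that $\bar y_i+\bar y_j\le2\varepsilon$ whenever $i,j$ have opposite parity. Initially all $\bar y_j=\varepsilon$. One step uses a single function $\psi$ on all updated strips $j\ge1$. It puts $\bar y_j$ in $[0,\psi(2\varepsilon)]$ and $\bar y_{j+1}$ in $[0,2\varepsilon-\psi(2\varepsilon)]$. A row step also sets $\bar y_1=0$. This accounts for every index and preserves the claim.

2. On $[0,2\varepsilon]$, the function $y\mapsto\mu_j\varphi_j(y)-\mu_{j+1}\varphi_{j+1}(2\varepsilon-y)$ has derivative at least $\theta^j/4$. Its value at $\varepsilon$ is $\varepsilon\theta^j(1-\theta)\le\varepsilon\alpha\theta^j$. Hence $\varepsilon-\psi_j(2\varepsilon)\le4\varepsilon\alpha$.

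Apply (P) to compare with the state in which both neighbors equal $\max(\bar z_{j-1},\bar z_{j+1})$. The new $\bar z_j$ exceeds that maximum by at most $4\varepsilon\alpha$. The new $\bar z_0$ is below $\bar z_1$. So $\sup_j\bar z_j$ grows by at most $4\varepsilon\alpha$ per step.

3. After step $k\ge1$, the strips just updated have $\bar T_j=\bar T_{j+1}$. By (9) and (10), the next gain is at least

$$
c\,\|(\bar T_j-\bar T_{j+1})_j\|^2\ge c\alpha^2\|\bar T\|^2 .
$$

By (9), the loss then contracts by a factor $1-c\alpha^2$ per step. Thus $\|\bar T^k\|\le Ae^{-c_*\alpha^2k}$ for an absolute $c_*\in(0,1]$, and

$$
0\le\bar y_j^k\le Ae^{\alpha j/2-c_*\alpha^2k}.
$$

A row step lowers $\bar z_0$ by the current $\bar y_1$, so $|\bar z_0^k|\le A$. Also $\sum_{i\le j}\bar y_i^k\le A$ for $j\le c_*\alpha k+2$. The remaining claims follow from $\bar z_j=\bar z_0+\varepsilon j-\sum_{i\le j}\bar y_i$. ∎

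**Lemma A.4.** *For $\alpha=c_*\varepsilon/24$ and all sufficiently small $\kappa$, we have $\sup_j|z_j^k-\bar z_j^k|\le\varepsilon$ for every $k$, and (12) holds.*

*Proof.* Assume the first assertion up to step $k$. By Lemma A.3, the first three bounds in (12) hold up to step $k$, and $|y_j+y_{j+1}|\le4\varepsilon\le1/8$. We first bound $\tau^k$, with a constant independent of $k$ and $\kappa$. The same argument bounds $\tau^i$ for $i<k$.

Suppose that $k$ is odd. The row $\mathbb R\times I_*$ has just been fitted, so

$$
m(Z)=\nu(Z),\qquad w=\frac{\sum_{j\text{ odd}}b_je^{z_j}}{\sum_{j\text{ odd}}b_je^{2z_j}}.
$$

By part 3 of Lemma A.3, $b_je^{z_j}\le A\kappa e^{-\varepsilon j/2}$, so the numerator is at most $A\kappa$. For an odd $j\in[c_*\alpha k,\,c_*\alpha k+2]$, the same part gives

$$
b_je^{2z_j}\ge A^{-1}\kappa e^{\varepsilon j/2}\ge A^{-1}\kappa e^{12\alpha^2k}.
$$

Hence $w\le Ae^{-12\alpha^2k}$. Since $\alpha\le\varepsilon/2$, we also have $\theta^{-j}m(Z_j)\le A\kappa w$.

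For $\nu(Z_j)$ we distinguish two ranges.

- If $j\le8\alpha k$, then $\theta^{-j}\nu(Z_j)\le e^{8\alpha^2k}\nu(Z)=e^{8\alpha^2k}m(Z)\le A\kappa we^{8\alpha^2k}$.
- If $j>8\alpha k$, then $z_j\le4\varepsilon\alpha k+\varepsilon$ gives $\theta^{-j}\nu(Z_j)\le\kappa w^2e^{-\varepsilon j+8\varepsilon\alpha k+2\varepsilon}\le A\kappa w$.

Thus $\tau^k\le A\kappa e^{-4\alpha^2k}$ for odd $k$. A column step changes each $z_j$ by at most $8\varepsilon$, so it multiplies $\tau$ by at most $e^{16\varepsilon}$. Also $\tau^0\le2\kappa$. The bound therefore holds for even $k$ as well.

Now consider step $k+1$. A row step updates $z$ exactly as the free chain would from the same state. In a column step, $Z_j$ adds at most $\theta^j\tau^k$ to the numerator and to the denominator of the factor of strip $j$. By (9), the new $z_j$ differs from its free update by at most $C\tau^k$. Applying (P) at each step gives

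$$
\sup_j|z_j^{k+1}-\bar z_j^{k+1}|\le C\sum_{i\le k}\tau^i\le A\kappa .
$$

This is at most $\varepsilon$ for small $\kappa$, which closes the induction. ∎

## Appendix B. Proof of Corollary 4.2

Choose densities $q_n$, smooth and positive on the ball, with $q_n\to q$ in $L^1$. Let $p_n\propto r^*q_n$. The normalizing constants tend to 1, and $p_n\to p$ in $L^1$. We may run the recursion with $\mu_n=r^{*2}q_n$ and $u_0=1/r^*$. Here we write $\mu=r^{*2}q$.

By (2), a factor is a weighted average of $1/u$. So the iterates $u_{k,n}$ and $u_k$ are bounded above and away from zero, by constants depending on $k$ but not on $n$. We show by induction that $u_{k,n}\to u_k$ in $L^1(\mu)$.

If this holds at step $k$, then the associated measures satisfy $m_n\to m$ and $\nu_n\to\nu$ in $L^1$. Projection is an $L^1$ contraction. For an integrable function, its projection is $L^1$-continuous in the direction, as one sees by approximation with continuous functions of compact support. The map $(m,\nu)\mapsto(m-\nu)^2/\nu$ is Lipschitz on any cone where $m/\nu$ is bounded.

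The gains $G_n$ and $G$ are therefore continuous, and $G_n\to G$ uniformly. Since $G$ has a unique maximizer $a$, any maximizers $a_n$ of $G_n$ converge to $a$ after a choice of signs.

Let $f_n,f$ be the corresponding factors, and let $\tilde f$ be bounded and continuous. Then

$$
\int|f_n-\tilde f|(a_n^\top x)\,\nu_n=\int\big|(m_n)_{a_n}-\tilde f\,(\nu_n)_{a_n}\big|\longrightarrow\int|f-\tilde f|\,\nu_a .
$$

The limit can be made arbitrarily small by the choice of $\tilde f$, and $\tilde f(a_n^\top x)\to\tilde f(a^\top x)$ pointwise. Hence $f_n(a_n^\top x)\to f(a^\top x)$ in $L^1(\nu)$, and so in $L^1(\mu)$. This closes the induction.

By Theorem 4.1(b), there is a $K_0$ such that, for all $K\ge K_0$, the set $\{u_K\le\eta/2\}$ has probability at least $1-3\eta/2$ under both $p$ and $q$. Given $K_1$, take $(p',q')=(p_n,q_n)$ with $n$ large. ∎

## Appendix C. Proofs for Section 4.4

### C.1 Proof of Theorem 4.6

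In this section $c,C$ depend only on $B$. Put

$$
\rho=\|v-1/r^*\|_q,\qquad\Delta_K=\frac{K\log|\mathcal U|+\log(2/\delta)}n,\qquad\hat D(r)=\hat{\mathcal L}(r)-\hat{\mathcal L}(r^*).
$$

Let $\mathcal R_K$ be the deterministic set of functions reachable from $r_0\equiv1$ in at most $K$ updates. Since $(1,0)\in\mathcal U$, we have $|\mathcal R_K|\le|\mathcal U|^K$.

For $r\in\mathcal R_K$, $g\in\mathcal G$ and $\lambda\in n^{-1}\mathbb Z\cap[0,1/V]$, define

$$
\xi=1-rv,\qquad\tilde r=r(1-\lambda Vg)+\lambda,\qquad o=(\tilde r-2B)_+ .
$$

Since $V$ is an integer, $(1-\lambda Vg,\lambda)\in\mathcal U$. Moreover,

$$
\tilde r\ge0,\qquad0\le o\le C\lambda V,\qquad|\xi|\le CV,\qquad\|\xi\|_q^2\le C\{D(r)+\rho^2\}.
$$

**Concentration.** Apply Bernstein's inequality and a union bound, using $p\le Bq$ to bound the variances under $p$. With probability at least $1-\delta$, for all $K\ge1$ and all $r,g,\lambda$ as above,

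$$
|\hat D(r)-D(r)|\le D(r)/2+C\Delta_K,\tag{15}
$$

$$
|(\mathbb P_n-\mathbb E_p)\xi|+|(\mathbb Q_n-\mathbb E_q)(r\xi)|\le C\sqrt{\{D(r)+\rho^2\}\Delta_K}+CV\Delta_K,\tag{16}
$$

$$
\mathbb P_no\le\tfrac32\mathbb E_po+C\lambda V\Delta_K,\qquad\mathbb Q_no\ge\tfrac34\mathbb E_qo-C\lambda V\Delta_K.\tag{17}
$$

Indeed, level $K$ involves at most $6|\mathcal U|^{K+1}$ empirical means, and each is given failure probability $2e^{-Cn\Delta_K}$. We work on this event.

**One step.** By (6),

$$
\mathbb E_p\xi-\mathbb E_q(r\xi)=\mathbb E_q[(r^*-r)\xi]\ge D(r)/B-2B\rho\sqrt{D(r)}.
$$

Together with (15) and (16), this gives

$$
\mathbb P_n\xi-\mathbb Q_n(r\xi)\ge c\hat D(r)-C(\rho^2+V\Delta_K).\tag{18}
$$

By (17) and $\mathbb E_po\le B\,\mathbb E_qo$, the cost of clipping is

$$
\hat{\mathcal L}(\operatorname{clip}\tilde r)-\hat{\mathcal L}(\tilde r)\le2\mathbb P_no-4B\,\mathbb Q_no\le C\lambda V\Delta_K.\tag{19}
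$$

Draw $g\in\mathcal G$ at random so that $V\,\mathbb E_g[g]=v$. Expanding the square gives

$$
\mathbb E_g\hat{\mathcal L}(\tilde r)\le\hat{\mathcal L}(r)-2\lambda\{\mathbb P_n\xi-\mathbb Q_n(r\xi)\}+C\lambda^2V^2.\tag{20}
$$

**Iteration.** Fix $K\le n$, and put $e_k=\hat D(\hat r_k)-C'(\rho^2+V\Delta_K)$ for a large $C'=C'(B)$. The algorithm does at least as well as the average candidate. So (18)–(20) give, for $k<K$ and every admissible $\lambda$,

$$
e_{k+1}\le(1-c\lambda)e_k+C\lambda^2V^2 .
$$

The sequence $e_k$ is nonincreasing, and $e_0\le C$. Fix a small $c'=c'(B)>0$. If $c'e_k/V^2\ge1/n$, let $\lambda$ be the largest multiple of $1/n$ not exceeding $c'e_k/V^2$. This $\lambda$ is admissible and gives $e_{k+1}\le e_k-ce_k^2/V^2$. Otherwise, $e_k\le CV^2/n$. In either case $e_K\le CV^2/K$, so

$$
\hat D(\hat r_K)\le C(\rho^2+V^2/K+V\Delta_K).\tag{21}
$$

**Choice of $K$.** By (15), $D(\hat r_{\hat K})\le2\hat D(\hat r_{\hat K})+C_1\Delta_{\hat K}$ for some $C_1=C_1(B)$. Take $C_0=C_1/2$. The definition of $\hat K$ gives

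$$
D(\hat r_{\hat K})\le2\hat D(\hat r_K)+C_1\Delta_K\qquad(1\le K\le n).
$$

Combining this with (21) proves the theorem. ∎

### C.2 Proof of Corollary 4.7

**Lemma C.1.** *Under the conditions of Corollary 4.7, we have $1/r^*(x)=\sum_\omega\beta_\omega e^{\mathrm i\omega^\top x}$ on the unit ball, with*

$$
\sum_\omega(1+\|\omega\|)^{1/4}|\beta_\omega|\le C_M^{K^*},
$$

*where $C_M$ depends only on $M$.*

*Proof.* Extend $1/g_i$ by reflection to an $M^3$-Lipschitz function of period 4. By Parseval's identity, its Fourier coefficients $\beta_{i,l}$ satisfy $\sum_l(1+|l|)^2|\beta_{i,l}|^2\le C_M$. The Cauchy–Schwarz inequality then gives $\sum_l(1+|l|)^{1/4}|\beta_{i,l}|\le C_M$. Multiply the $K^*$ series and use $1+\|\omega+\omega'\|\le(1+\|\omega\|)(1+\|\omega'\|)$. ∎

Discard the frequencies with $\|\omega\|>n$, round the others to the net, and take real parts. This gives a function $v\in V\operatorname{conv}(\mathcal G)$ with

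$$
V=\lceil2C_M^{K^*}\rceil,\qquad\|v-1/r^*\|_q\le2C_M^{K^*}n^{-1/4}.
$$

Moreover, $\log|\mathcal U|\le Cd\log n$. If $d\log n\le n$, apply Theorem 4.6 with $\delta=1/n$ and $K=\lceil\sqrt{n/(d\log n)}\rceil$. Otherwise the claim follows from $D(\hat r_{\hat K})\le4B^2$. ∎
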